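# Dense kinks of the value function in a smooth and strongly concave continuous-time model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rincón-Zapatero and Santos proved that the value function of a concave infinite-horizon problem is differentiable under three conditions: interior states, linear independence of the saturated constraints, and an asymptotic condition. We show that without the third condition the value function need not be differentiable throughout any open set. For every positive discount rate and every number $n\ge5$ of state variables, we construct a model that satisfies the first two conditions and has a compact state space, $C^\infty$ concave constraints and a strongly concave quadratic utility. Its points of nondifferentiability have infinite $(n-1)$-dimensional measure in every nonempty open set of states. Nonlinear constraints are essential. In the same class of models, if the constraints are affine and the value function is Lipschitz, these points lie in finitely many hyperplanes.

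## 1. Introduction

This paper concerns the size of the set on which the value function of a concave infinite-horizon problem can fail to be differentiable. We call the points of this set *kinks*. Benveniste and Scheinkman [1] ruled out kinks for interior optimal paths. Rincón-Zapatero and Santos [2], following their work in discrete time [3], allowed for saturated constraints under three conditions:

- the state remains interior;
- the saturated constraints are linearly independent in the velocity;
- a certain discounted sensitivity tends to zero along the optimal path.

They give counterexamples for the first two conditions, but not for the third. With one state variable and a constant discount rate, they show that the third can be dropped away from stationary points [2, Corollary 3.1]. They also point out that their argument is confined to the scalar case.

It is natural to hope for a partial substitute in higher dimensions. Finite-horizon results such as those of Goebel [4] need no asymptotic condition, and strong concavity makes the optimal path unique and continuous in the initial state. One might therefore expect smooth, strongly concave data to give a value function of class $C^1$ on a dense open set.

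Theorem 3.1 shows that this is false for $n\ge5$. Under the first two conditions, with $C^\infty$ concave constraints and a strongly concave quadratic utility, the kinks can contain a dense family of smooth hypersurfaces. The kinks of any concave function are covered by countably many Lipschitz hypersurfaces [5]. In both closure and Hausdorff dimension, then, the kink set is as large as concavity permits. Moreover, the discounted sensitivity stays bounded along the paths that start on our hypersurfaces. Theorem 4.1 is a counterpart: with affine constraints and a Lipschitz value function, the kinks of such a model lie in finitely many hyperplanes that do not depend on the utility.

Dense sets of kinks are known in other settings. Christensen and Fischer [6] found them in discrete-time optimal stopping, Santilli [7] for distance functions, and Berger [8] for switched linear systems. In those problems kinks originate in ties between different optimal decisions, which strong concavity excludes. Closer to our setting, Frankowska and Sagara [9] study the value function under interiority conditions, and Marimon and Werner [10] develop an envelope theorem that accommodates kinks. We know of no earlier example of dense kinks in a smooth concave model with interior states and independent constraints.

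Our construction borrows two ideas. Making prescribed slow dynamics optimal for a concave problem comes from the indeterminacy theorems of Boldrin and Montrucchio [11] and Sorger [12]. Returning orbits to a saddle so that its stable manifold becomes dense comes from the geometric Lorenz flow [13].

The additional difficulty is to carry a kink backward along an optimal path. When a constraint is slack, the planner can usually use the freedom to smooth out a future kink. We prevent this with a quantity that is conserved whatever the planner does in the region where the constraint may be slack.

Section 2 states the problem and the assumptions. Section 3 constructs the example, Section 4 treats affine constraints, and Section 5 concludes. Two technical proofs are in the Appendix.

## 2. The dynamic optimization problem

### 2.1. Mathematical setting

Let $\delta>0$ and $\Omega=\{(x,u)\in X\times\mathbb R^n: g^i(x,u)\ge0,\ i=1,\dots,m\}$. Over locally absolutely continuous paths, consider

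$$V(x_0)=\sup\int_0^\infty e^{-\delta t}\ell(x,\dot x)\,dt\quad\text{subject to }(x,\dot x)\in\Omega\text{ a.e.},\quad x(0)=x_0.\tag{1}$$

We use the following strengthened forms of the assumptions in [2]. Throughout, "smooth" means $C^\infty$.

**(A1)** $X\subset\mathbb R^n$ is compact. Both $X$ and $\Omega$ are convex with nonempty interior, and every section $\Omega_x$, $x\in X$, is nonempty. Each $g^i$ is smooth near $\Omega$ and concave on $\Omega$.

**(A2)** $\ell$ is smooth near $\Omega$ and strongly concave on $\Omega$.

**(A3)** An optimal path exists from every $x_0\in\operatorname{int}X$.

Averaging optimal paths $x,x'$ from $x_0,x_0'$ gives, for some $c_0>0$,

$$2V\Big(\frac{x_0+x_0'}2\Big)-V(x_0)-V(x_0')\ge c_0\int_0^\infty e^{-\delta t}\big(|x-x'|^2+|\dot x-\dot x'|^2\big)\,dt.\tag{2}$$

Thus $V$ is concave on $\operatorname{int}X$. The optimal path is unique and depends continuously on $x_0\in\operatorname{int}X$, uniformly on bounded time intervals.

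### 2.2. Regularity conditions

Write $D_1$ and $D_2$ for derivatives in $x$ and $u$, and $\partial V$ for the superdifferential.

**(IS)** Every optimal path that starts in $\operatorname{int}X$ remains there.

**(LI)** For each such path, $(x(t),\dot x(t))$ lies for a.e. $t$ in a compact subset of $\Omega$ at each point of which the gradients $D_2g^i$ of the saturated constraints are linearly independent.

Let $\sigma(t)$ be the set of saturated constraints, and let $+$ denote the Moore–Penrose inverse. Along the optimal path, put

$$H(t)=-(D_2g_{\sigma(t)})^+D_1g_{\sigma(t)},\qquad \dot\Phi=\Phi H^\top,\qquad\Phi(0)=I,$$

with $H(t)=0$ if $\sigma(t)$ is empty. Define

$$\mathcal E(x_0)=\limsup_{T\to\infty}e^{-\delta T}\|\Phi(T)\|\operatorname{diam}\partial V(x(T)).$$

The asymptotic condition, numbered (10) in [2], is $\mathcal E(x_0)=0$. Under the assumptions above it implies that $V$ is differentiable at $x_0$ [2, Theorem 3.2].

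## 3. Results

Until the last step of the proof of Theorem 3.1 we take $\delta=1$.

### 3.1. An auxiliary control problem

Write $y=(\xi,\theta)\in\mathbb R\times\mathbb R^2$ with $\theta=(\zeta,\eta)$, and let $e_1,e_2,e_3$ be the standard basis. Put

$$Y=\{|\xi|\le5,\ |\theta|\le2\},\qquad Y_\infty=\{|\theta|\le2\}.$$

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near the origin and is positive exactly for $|\theta|<1$. Define

$$a(\theta)=1+9|\theta|^4,\qquad \varphi(y)=\frac{\chi(\theta)\sin\xi}{a(\theta)},\qquad L(y,v)=4v^2+|\chi(\theta)\sin\xi-a(\theta)v|.$$

A *drift* is a smooth vector field $b=(b_1,b_\theta)$ on $\mathbb R^3$ with the following properties.

**(D)** We have $b=0$ if $\theta=0$ or $|\theta|\ge2$, and $b_1=0$ if $|\theta|\le1$ or $|\xi|\ge5$. The norms of $b$, $Db$ and $D^2b$ are at most $\varepsilon_0$.

The constant $\varepsilon_0\le1/10$ will be reduced in Lemma 3.1 and Proposition 3.1, independently of $b$. For $y_0\in Y_\infty$ let

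$$w(y_0)=\min\int_0^\infty e^{-t}L(y,v)\,dt,\qquad \dot y=b(y)+ve_1,\quad |v|\le2,\quad y(0)=y_0.\tag{3}$$

All trajectories remain in $Y_\infty$. The minimum is attained by the direct method, because the dynamics are affine and $L$ is convex in the bounded control $v$.

Let $C_0$ be a Lipschitz constant of $L(\cdot,v)$ on $Y_\infty$ for $|v|\le2$. Trajectories with the same control separate at exponential rate at most $\varepsilon_0$, so $w$ is $2C_0$-Lipschitz. We need a finer bound in the direction $e_1$. Set

$$c(\xi)=1-\int_0^\infty e^{-t}\max_{|s|\le3t}|\cos(\xi+s)|\,dt,\qquad \Lambda(y)=1-c(\xi)+|\theta|^4.$$

The function $c$ is continuous and nonnegative, and it is positive outside $\pi\mathbb Z$.

**Lemma 3.1.** *If $\varepsilon_0$ is small, then for $y\in Y_\infty$ and $s>0$,*

$$|w(y+se_1)-w(y)|\le\int_0^s\Lambda(y+s'e_1)\,ds'.$$

**Proof.** Fix a control and an initial point $(\xi_0,\theta_0)$. Let $(h,k)$ be the derivative of $(\xi(t),\theta(t))$ with respect to $\xi_0$. By (D),

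$$|b|\le\varepsilon_0|\theta|,\qquad|\partial_\xi b|\le\varepsilon_0|\theta|,\qquad|Db_1|\le\varepsilon_0|\theta|^4.$$

Gronwall's inequality gives $|\theta(t)|\le|\theta_0|e^{\varepsilon_0t}$ and $|(h,k)|\le e^{\varepsilon_0t}$, and then

$$|k(t)|\le\varepsilon_0|\theta_0|\,te^{2\varepsilon_0t},\qquad |h(t)-1|\le\varepsilon_0|\theta_0|^4\,te^{5\varepsilon_0t}.$$

The $\theta$-gradient of $\chi\sin\xi-av$ has norm at most $C|\theta|^3$, and $|\xi(t)-\xi_0|\le3t$. Hence the rate of change of the total cost with $\xi_0$ is at most

$$\int_0^\infty e^{-t}\big(|\cos\xi(t)|\,|h|+C|\theta(t)|^3|k|\big)\,dt\le1-c(\xi_0)+4(1+C)\varepsilon_0|\theta_0|^4.$$

Take $4(1+C)\varepsilon_0\le1$. Now integrate in $\xi_0$ and minimize over controls. $\square$

**Lemma 3.2.** *Along an optimal trajectory of (3), for a.e. $t$, the control $v$ lies between $0$ and $\varphi(y)$, and*

$$|v|\ge\min\{|\varphi(y)|,\ |\theta|^4+c(\xi)/8\}.\tag{4}$$

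*In particular, $v=\varphi(y)$ when $|\xi|\le\zeta^4$, and $v=0$ when $|\theta|\ge1$. Optimal trajectories leave both $Y$ and $\operatorname{int}Y$ forward invariant.*

**Proof.** At a Lebesgue point $t$ of $v$, compare the optimal control on $[t,t+s]$ with a constant $v'\in[-2,2]$. The two endpoints differ by $s(v'-v)e_1+o(s)$. The principle of optimality and Lemma 3.1 give

$$L(y,v)\le L(y,v')+\Lambda(y)|v'-v|.$$

Here $L=4v^2+a|v-\varphi|$ and $a-\Lambda=8|\theta|^4+c(\xi)\ge0$. Suppose that $\varphi\ge0$; the other case is symmetric. The choice $v'=\varphi$ excludes $v>\varphi$. If $v<\varphi$, letting $v'\downarrow v$ gives $8v\ge a-\Lambda$. This proves the first assertion. The second follows because $|\varphi|\le|\xi|$, and $\varphi=0$ for $|\theta|\ge1$.

Finally, on $Y_\infty$ we have $|b|\le\varepsilon_0(2-|\theta|)$ and $|b_1|\le\varepsilon_0\max\{5-|\xi|,0\}$. Also, $\xi v\le0$ for $\pi\le|\xi|\le2\pi$. Invariance follows from Gronwall's inequality. $\square$

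### 3.2. A smooth concave model for every drift

We next turn (3) into a problem of the form (1). A total derivative will supply concavity, and two more state variables will remove the nonsmooth terms.

**Proposition 3.1.** *If $\varepsilon_0$ is small, then for every drift there is a problem (1) with $n=5$, $m=6$ and quadratic $\ell$ that satisfies (A1)–(A3), (IS) and (LI). Its state is $(y,z)\in X=Y\times[-\bar z,\bar z]^2$, and*

$$V(y,z)=-w(y)-Q(y)-\gamma|z|^2,\tag{5}$$

*where $Q$ is a quadratic form and $\gamma>0$. The $y$-components of its optimal paths are optimal for (3).*

**Proof.** Regard $(y,\dot y)$ as a point of $\Pi=Y\times\{|\dot y|\le3/2\}$, and write

$$v=\dot\xi-b_1(y),\qquad r=\dot\theta-b_\theta(y).$$

Then $|v|\le2$ on $\Pi$. For $K>0$ put

$$Q=2\xi^2+K|\theta|^2,\qquad P=Q-DQ\cdot\dot y+4v^2+2K|r|^2,\qquad P_\pm=P\pm(\chi\sin\xi-av).$$

*Convexity.* Suppose first that $b=0$. The Hessian of $P_\pm$ in $(\xi,\dot\xi)$ is at least

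$$\begin{pmatrix}3&-4\\-4&8\end{pmatrix},$$

which is positive definite. The only term containing $K$ is the positive definite form $K(|\theta|^2-2\theta\cdot\dot\theta+2|\dot\theta|^2)$. We may thus fix $K$ so that both $P_\pm$ have positive definite Hessians on $\Pi$.

Let $U=\alpha(|y|^2+|\dot y|^2)$. Let $d_3,d_4,d_5\in\mathbb R^2$ be the vertices of a triangle that contains the disc of radius $2C_0$ about the origin. Define

$$f_1=P_+-2U,\qquad f_2=P_--2U,\qquad f_j=d_j\cdot r+U\quad(j=3,4,5).$$

Fix $\alpha>0$ so small that all five Hessians are positive definite on $\Pi$ when $b=0$. For small $\varepsilon_0$ they remain so for every drift.

Let $\Gamma$ be the inverse of $s\mapsto s+\gamma s^2$ on $s>-1/(2\gamma)$. As $\gamma\to0$, it converges to the identity in $C^2$ on compact sets. Fix $\gamma>0$ so that each $\Gamma\circ f_i$ is smooth near $\Pi$ and convex on $\Pi$. Take $\bar z>\max_i\max_\Pi|\Gamma\circ f_i|$.

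*The model.* Define

$$\begin{aligned}
g^i&=\dot z_1+z_1-\Gamma(f_i)\quad(i=1,2),\\
g^j&=\dot z_2+z_2-\Gamma(f_j)\quad(j=3,4,5),\\
g^6&=9/4-|\dot y|^2,\\
\ell&=-U-\sum_{k=1}^2\big(z_k+\dot z_k+2\gamma z_k^2+\gamma\dot z_k^2\big).
\end{aligned}$$

Assumptions (A1) and (A2) hold.

*Optimal paths.* With $s_k=z_k+\dot z_k$, the $k$th summand in $\ell$ equals $s_k+\gamma s_k^2+\gamma(z_k^2-2z_k\dot z_k)$. Let $\widehat Q=Q+\gamma|z|^2$. Every admissible path satisfies

$$-\ell\ \ge\ \widehat Q-\frac{d}{dt}\widehat Q+L(y,v)+2C_0|r|.\tag{6}$$

Equality holds when $r=0$ and

$$\dot z_1+z_1=\Gamma(\max\{f_1,f_2\}),\qquad\dot z_2+z_2=\Gamma(\max\{f_3,f_4,f_5\}).\tag{7}$$

The first two terms on the right of (6) have discounted integral $\widehat Q(x_0)$. Let $\hat y$ be the trajectory of (3) with the same initial point and control $v$. Then

$$|y(t)-\hat y(t)|\le\int_0^te^{\varepsilon_0(t-s)}|r(s)|\,ds,$$

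so that $\int e^{-t}|y-\hat y|\,dt\le2\int e^{-t}|r|\,dt$. The last two terms in (6) therefore have discounted integral at least $\int e^{-t}L(\hat y,v)\,dt\ge w(y_0)$.

Conversely, take an optimal trajectory of (3) and define $z$ by (7). By Lemma 3.2 and the choice of $\bar z$, this path is admissible, and it stays in $\operatorname{int}X$ if it starts there. It attains the bound just obtained. This proves (5), (A3) and (IS).

*Linear independence.* Optimal paths lie in the compact part of $\Omega$ where $|\dot y|\le5/4$ and $|\dot z_k|\le2\bar z$. There $g^6>0$. Suppose that $\sum\beta_iD_2g^i=0$, with $\beta_i=0$ for the slack constraints. The $\dot z$-components give

$$\beta_1+\beta_2=0,\qquad\beta_3+\beta_4+\beta_5=0.$$

Within each of the two groups, the saturated constraints share the same positive value of $\Gamma'(f_i)$. The $\dot y$-components therefore reduce to $a\beta_1=0$ and $\sum\beta_jd_j=0$. Since the $d_j$ are affinely independent, all the $\beta_i$ vanish. $\square$

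In particular, $W=w+Q$ is convex on $Y$.

### 3.3. The choice of the drift

Divide $\operatorname{int}Y$ into the *core* $|\theta|<1$, the *wall* $|\theta|=1$ and the *shell* $1<|\theta|<2$. In the core we arrange a conserved quantity $\omega$. In the shell we return trajectories to the core with a new value of $\omega$.

Choose a smooth odd function $S$, concave on $[0,\infty)$, with $S(s)=2s$ for $|s|\le1/4$ and $S(s)=1$ for $s\ge1$. Then $R(s)=sS'(s)/S(s)$ is smooth, takes values in $[0,1]$, and vanishes for $|s|\ge1$. Put

$$\psi(y)=e^{-1/\zeta^2}R(\xi/\zeta^4),$$

with $\psi=0$ when $\zeta=0$. This function is smooth, since each derivative is $O(|\zeta|^{-k}e^{-1/\zeta^2})$ for some $k$ as $\zeta\to0$, uniformly in $\xi$. For $0<\varepsilon\le1/4$ define

$$\begin{aligned}
N(y)&=(0,\ \zeta^3,\ 2\eta-4\varepsilon\zeta^2\psi),\\
b^0(y)&=\varepsilon\,\frac{\varphi}{\xi}\,\psi\,e_3-\varepsilon\chi\cos\xi\;N,\\
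\omega(y)&=S(\xi/\zeta^4)\exp\big(-\eta e^{1/\zeta^2}/\varepsilon\big)\qquad(\zeta\ne0).
\end{aligned}$$

The quotient $\varphi/\xi$ extends smoothly to $\xi=0$. Since $\psi\le\zeta^2/e$, for $|\theta|\le1$ we have

$$|\eta|\psi\le\tfrac15(\zeta^4+\eta^2),\qquad\theta\cdot N_\theta\ge\tfrac45(\zeta^4+\eta^2).\tag{8}$$

In particular, $N$ crosses the wall outward.

Fix a countable family $\mathcal J$ of pairwise disjoint nondegenerate compact intervals in $\mathbb R\setminus\{-1,0,1\}$ whose union is dense in $\mathbb R$. Let $\tau$ map each $J\in\mathcal J$ affinely and increasingly onto $[-1,1]$.

*Exits.* On each of the two half circles $|\theta|=1$, $\pm\zeta>0$, the function $\eta e^{1/\zeta^2}$ is a diffeomorphism onto $\mathbb R$. Hence, for $J\in\mathcal J$, the points of the wall with $\pi/2\le|\xi|\le3\pi/2$ and $\omega\in J$ form two closed rectangles in the coordinates $(\omega,\xi)$. Enumerate all these rectangles as $\mathcal A_1,\mathcal A_2,\dots$, and call them exits.

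*Entrances.* Choose disjoint nondegenerate compact intervals $I_k\subset[-1/2,-1/4]$. Let the entrance $\mathcal B_k$ consist of the points of the wall with $\zeta>0$, $\eta\in I_k$ and $|\omega|\le1$. There $|S(\xi/\zeta^4)|\le e^{-e}<1/2$, so $|\xi|<\zeta^4/4$ and $\omega$ is linear in $\xi$. Thus $\mathcal B_k$ is a closed rectangle in the coordinates $(\omega,\eta)$.

The next lemma joins each exit to an entrance. It is proved in the Appendix. Let $D=[-1,1]^2$.

**Lemma 3.3.** *There are numbers $r_k>0$ and smooth embeddings $\Theta_k:D\times[-r_k,1+r_k]\to\operatorname{int}Y\cap\{|\theta|>1/2\}$ such that:*

1. *$\Theta_k(\cdot,0)$ maps $D$ onto $\mathcal A_k$, $\Theta_k(\cdot,1)$ maps $D$ onto $\mathcal B_k$, and $\tau(\omega(\Theta_k(p,0)))=p_1=\omega(\Theta_k(p,1))$.*
2. *$\partial_s\Theta_k=N$ for $s\le r_k$, and $\partial_s\Theta_k=-N$ for $s\ge1-r_k$.*
3. *The tubes $\Theta_k(D\times[0,1])$ are pairwise disjoint. Apart from their ends they lie in the shell, and their union is dense in it.*

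On the image of $\Theta_k$ let $Z_k=\kappa_k\partial_s\Theta_k$, where $\kappa_k$ is smooth, positive in the interior of the domain of $\Theta_k$, and vanishes to infinite order on its boundary. Extend $Z_k$ by zero. Choose $\varepsilon_k>0$ with $\varepsilon_k\|Z_k\|_{C^{k+2}}\le2^{-k}\varepsilon$, and set

$$b=b^0+\sum_{k\ge1}\varepsilon_kZ_k.$$

This field is smooth and has the vanishing properties in (D). Its $C^2$ norm is at most $C\varepsilon$, with $C$ independent of $\varepsilon$. We fix $\varepsilon$ so that $b$ is a drift.

In the core and on the wall, optimal trajectories satisfy

$$\dot y=ve_1+\varepsilon\,\frac\varphi\xi\,\psi\,e_3-\nu(y)N.\tag{9}$$

Here $\nu$ is $\varepsilon\chi\cos\xi$ plus a contribution from the tubes, which is zero or has the sign of $\cos\xi$. Also, $\nu<0$ in the interior of each exit and $\nu>0$ in the interior of each entrance. Trajectories cross the wall transversally at such points.

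Since $\psi=0$ for $|\xi|\ge1$ and $\cos\xi\ge1/2$ for $|\xi|\le1$, inequalities (8) give, in the core,

$$\frac d{dt}|\theta|^2\le0\quad\text{if }\cos\xi\ge0,\qquad\qquad\frac d{dt}|\theta|^2\le-\frac\varepsilon5\chi|\theta|^4\quad\text{if }|\xi|\le1.\tag{10}$$

**Lemma 3.4.** *Let an optimal trajectory start in the core or in the interior of an entrance, with $\zeta\ne0$ and $\omega=\omega_0\in\operatorname{int}J$ for some $J\in\mathcal J$. In finite time it leaves the core through the interior of an exit and traverses the attached tube. It then reaches the interior of an entrance with $\omega=\tau(\omega_0)$.*

**Proof.** In the core $\dot\zeta=-\nu\zeta^3$, so $\zeta$ does not vanish. Also, $\xi\ne0$ initially, and $|\xi|$ moves monotonically toward $\pi$ by Lemma 3.2. We have

$$d\log|\omega|=R(\xi/\zeta^4)\Big(\frac{d\xi}\xi-\frac{4\,d\zeta}\zeta\Big)-\frac{e^{1/\zeta^2}}\varepsilon\Big(d\eta-\frac{2\eta\,d\zeta}{\zeta^3}\Big).$$

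This form annihilates $N$. By (9),

$$\frac d{dt}\log|\omega|=R(\xi/\zeta^4)\,\frac{v-\varphi}\xi=0,$$

because $v=\varphi$ when $|\xi|\le\zeta^4$, and $R(\xi/\zeta^4)=0$ otherwise. So $\omega$ is conserved in the core.

As long as $\cos\xi\ge0$, the norm $|\theta|$ does not increase, and (4) bounds $|\dot\xi|$ away from zero. After a finite time, therefore, $|\xi|$ lies in a compact subinterval of $(\pi/2,3\pi/2)$. It stays there while the trajectory is in the core.

From then on $\psi=0$ and $\dot\theta=|\nu|(\zeta^3,2\eta)$. Hence $\theta$ follows a compact arc that ends on the unit circle, and the corresponding points of the wall are interior to an exit. The continuous function $|\nu|$ is positive on the product of the $\xi$-interval with this arc, endpoint included. The exit is thus reached in finite time.

In the shell $v=0$, so the trajectory follows a line $s\mapsto\Theta_k(p,s)$ with $p\in\operatorname{int}D$. Its speed is positive on $0\le s\le1$, and Lemma 3.3 completes the proof. $\square$

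### 3.4. Nondifferentiability of the value function

We first find one surface of kinks.

**Lemma 3.5.** *If $y_0=(0,\theta_0)$ and $|\theta_0|<1$, then both vectors $DQ(y_0)\pm\lambda_0e_1$ are subgradients of $W$ at $y_0$ for some $\lambda_0>0$. The number $\lambda_0$ is bounded away from zero when $\theta_0$ ranges over a compact subset of the unit disc.*

**Proof.** By Lemma 3.2 and (10), the optimal trajectory $y(t)$ from $y_0$ stays in the core with $\xi=v=0$. Moreover,

$$\int_0^\infty|\theta(t)|^4\,dt\le\frac5{\varepsilon\min_{|\theta|\le|\theta_0|}\chi}.$$

Since $0\le1-\chi/a\le C|\theta|^4$, the function

$$\lambda(t)=\exp\Big(-\int_t^\infty\Big(1-\frac\chi a\Big)(\theta(s))\,ds\Big)$$

takes values in $(0,1]$, and $\lambda_0=\lambda(0)$ has the asserted lower bound.

Let $\tilde y$ be the optimal trajectory from any $\tilde y_0\in Y$, and put $h=\tilde y-y$. We have

$$W(\tilde y_0)=\int_0^\infty e^{-t}\max\{P_+,P_-\}(\tilde y,\dot{\tilde y})\,dt.$$

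Take $\mu(t)=\pm\lambda(t)/a(\theta(t))\in[-1,1]$. For each $t$, the function $P+\mu(t)(\chi\sin\xi-av)$ is convex on $\Pi$. It lies below $\max\{P_+,P_-\}$ and agrees with it at $(y(t),\dot y(t))$. Its derivative there in the direction $(h,\dot h)$, multiplied by $e^{-t}$, is

$$-\frac d{dt}\big(e^{-t}DQ(y)\cdot h\big)\pm e^{-t}\lambda\Big(\frac\chi ah_1-\dot h_1\Big)=-\frac d{dt}\Big(e^{-t}\big(DQ(y)\cdot h\pm\lambda h_1\big)\Big).$$

Since $h$ is bounded, integration gives $W(\tilde y_0)-W(y_0)\ge(DQ(y_0)\pm\lambda_0e_1)\cdot h(0)$. $\square$

We can now prove the main result. Let $\mathcal H^{n-1}$ denote $(n-1)$-dimensional Hausdorff measure.

**Theorem 3.1.** *For every $\delta>0$ and $n\ge5$ there is a problem (1) with six constraints and quadratic $\ell$ that satisfies (A1)–(A3), (IS) and (LI), and whose value function is Lipschitz on $X$. For this problem there is a countable union $\Sigma\subset\operatorname{int}X$ of smooth hypersurfaces such that:*

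1. *$\mathcal H^{n-1}(\Sigma\cap O)=\infty$ for every nonempty open set $O\subset X$.*
2. *$V$ is not differentiable at any point of $\Sigma$.*
3. *For $x_0\in\Sigma$, the optimal path stays in a compact subset of $\operatorname{int}X$, and $\mathcal E(x_0)<\infty$.*

**Proof.** Apply Proposition 3.1 to the drift of Section 3.3.

*Step 1: the set $\Sigma$.* Let $\mathcal G$ be the union of two sets:

- the points of the core with $\zeta\ne0$ and $\omega\in\operatorname{int}J$ for some $J\in\mathcal J$;
- the open tubes $\Theta_k(\operatorname{int}D\times(0,1))$.

This set is open. It is dense in $Y$, by Lemma 3.3 and because $\partial_\eta\omega\ne0$ wherever $\xi\zeta\ne0$.

For $y\in\mathcal G$, let $\hat\omega(y)$ be the value of $\omega$ at the first entrance reached from $y$. It equals $\tau(\omega(y))$ in the core and $p_1$ in a tube. Thus $\hat\omega:\mathcal G\to(-1,1)$ is smooth with nonvanishing gradient.

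Restrict $\tau$ to the interiors of the intervals in $\mathcal J$. Let $\mathcal C\subset(-1,1)$ be the countable set of points that some iterate $\tau^j$, $j\ge0$, sends to $0$. Every $J$ that meets $(-1,1)$ is contained in it and has length less than $1$. By induction, the domain of $\tau^j$ in $(-1,1)$ is a dense union of open intervals of length at most $2^{1-j}$, each mapped affinely onto $(-1,1)$. Their midpoints belong to $\mathcal C$, so $\mathcal C$ is dense in $(-1,1)$. Define

$$\Sigma=\{(y,z)\in\operatorname{int}X:\ y\in\mathcal G,\ \hat\omega(y)\in\mathcal C\}.$$

Every nonempty open subset of $X$ contains a coordinate box in which $\hat\omega$ is one coordinate. Infinitely many of its level sets in the box belong to $\Sigma$, and their measures are bounded below. This proves assertion 1.

*Step 2: the kinks.* Let $x_0=(y_0,z_0)\in\Sigma$, with $\tau^j(\hat\omega(y_0))=0$. By Lemma 3.4, the optimal trajectory crosses the wall transversally finitely many times and then enters the core with $\omega=0$. Choose a later time $T$. Then $\xi(T)=0$, $\zeta(T)\ne0$ and $|\theta(T)|<1$.

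By (2), an optimal trajectory $y'$ from a nearby point $y_0'$ crosses the same exits and entrances on $[0,T]$. Hence

$$\omega(y'(T))=\tau^j(\hat\omega(y_0')).$$

The right side is smooth in $y_0'$ and vanishes at $y_0$ with nonzero gradient. Near $y(T)$, the function $\omega$ is $\xi$ times a smooth positive function. So there are a direction $d\in\mathbb R^5$ and a constant $c_1>0$ such that, for small $s>0$, the optimal paths $x^\pm$ from $x_0\pm sd$ satisfy

$$\xi^+(T)\ge c_1s,\qquad\xi^-(T)\le-c_1s.$$

The segment from $y^-(T)$ to $y^+(T)$ crosses the plane $\xi=0$ near $y(T)$. By Lemma 3.5, $W-\lambda_*|\xi|$ is convex on this segment for some $\lambda_*>0$ independent of $s$. Put $\bar x=(x^++x^-)/2$. By (5),

$$2V(\bar x(T))-V(x^+(T))-V(x^-(T))\ge2\lambda_*\min\{\xi^+(T),-\xi^-(T)\}\ge2\lambda_*c_1s.$$

The path $\bar x$ is admissible from $x_0$. Concavity of $\ell$ and the principle of optimality now give

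$$2V(x_0)-V(x_0+sd)-V(x_0-sd)\ge2e^{-T}\lambda_*c_1s.$$

The left side would be $o(s)$ if $V$ were differentiable at $x_0$. This proves assertion 2.

*Step 3: asymptotic behavior.* After time $T$ we have $\xi=0$, and $|\theta|$ is nonincreasing. Together with (7), this keeps the path in a compact subset of $\operatorname{int}X$.

For $t\ge T$ the constraints $g^1,\dots,g^5$ are all saturated. Solving these five equations for the velocity gives $\dot x=F(x)$, where

$$\dot y=b(y)+\varphi(y)e_1,\qquad\dot z=-z+\text{(a smooth function of }y\text{)}.$$

Therefore $H=DF$, and $\Phi^\top$ solves the variational equation of $F$. Along the path, the $\xi$-component of a variation grows at rate $\chi/a\le1$, so it is $O(e^t)$. The $\theta$-component is then $O(e^t)$ because $|Db|\le\varepsilon_0<1$, and the same bound follows for the $z$-component. Thus $\|\Phi(t)\|=O(e^t)$. Since $V$ is Lipschitz by (5), we get $\mathcal E(x_0)<\infty$.

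*Step 4: other values of $n$ and $\delta$.* For $n>5$, add states $x'\in[-1,1]^{n-5}$ with utility $-(|x'|^2-2x'\cdot\dot x'+2|\dot x'|^2)$. It is optimal to keep them constant. For general $\delta$, replace $\ell(x,u)$ by $\delta\ell(x,u/\delta)$ and $g(x,u)$ by $g(x,u/\delta)$. This rescales time and leaves $V$ unchanged. $\square$

**Remark 3.1.** Adding $\beta\cdot(\delta x-u)$ to $\ell$ adds $\beta\cdot x$ to $V$ and preserves the optimal paths. The value function in Theorem 3.1 can therefore be made strictly increasing in every state variable.

**Remark 3.2.** Corollary 3.2 of [2] asserts differentiability at an interior optimal stationary point whenever all coordinates of $D_1\ell+H^\top D_2\ell$ are positive. In general this needs a further hypothesis.

Indeed, take our model with $n=5$ and $\delta=1$. The origin is an optimal stationary point, and it is a kink by Lemma 3.5. The vector in question is the gradient at the origin of $\ell(x,F(x))$, which is $O(|x|^2)$. After adding $\zeta-\dot\zeta$ to $\ell$, this gradient is nonzero. A linear change of coordinates then makes all its entries positive, and the kink remains.

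## 4. Affine constraints

Let $g(x,u)=Ax+Bu+g_0$, and assume (A1)–(A3), (IS) and (LI). We need the following version of [2, Proposition 3.2]. A direct proof is given in the Appendix.

**Lemma 4.1.** *Let $x$ be the optimal path from $x_0\in\operatorname{int}X$, and let $q$ solve*

$$\dot q=\delta q-D_1\ell-H^\top(q+D_2\ell),\qquad q(0)\in\partial V(x_0).$$

*Then $q(t)\in\partial V(x(t))$ for all $t$. Moreover, for a.e. $t$,*

$$(q+D_2\ell)\cdot f\le0\quad\text{for every }f\in\mathbb R^n\text{ with }B_{\sigma(t)}f\ge0.\tag{11}$$

**Theorem 4.1.** *Assume (A1)–(A3), (IS) and (LI). Suppose that the $m$ constraints are affine and that $V$ is Lipschitz on $X$. Then there are at most $2^m-1$ hyperplanes, depending only on $A$, $B$, $g_0$ and $\delta$, outside of which $V$ is of class $C^1$ in $\operatorname{int}X$.*

**Proof.** Call a set $\sigma\subset\{1,\dots,m\}$ *critical* if there is a $C^1$ function $\mu:[0,\infty)\to\mathbb R^m$, with $\mu_i\equiv0$ for $i\notin\sigma$, such that

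$$B^\top\dot\mu=A^\top\mu,\qquad\mu(t)=O(e^{-\delta t}),\qquad B^\top\mu(0)\ne0.\tag{12}$$

For each critical set fix one such function $\mu^\sigma$, and consider the hyperplane

$$B^\top\mu^\sigma(0)\cdot x=\int_0^\infty\mu^\sigma(t)\cdot g_0\,dt.\tag{13}$$

We show that every kink $x_0\in\operatorname{int}X$ lies on one of these hyperplanes.

By (11), for a.e. $t$ the velocity $\dot x(t)$ maximizes $\ell(x(t),u)+q(t)\cdot u$ over $\Omega_{x(t)}$. The maximizer is continuous in $(x,q)$, by strong concavity and the continuity of the polyhedral correspondence $x\mapsto\Omega_x$ [14]. Hence the optimal path is $C^1$. For every $t_0$, the rows of $B_{\sigma(t_0)}$ are then independent, and $\sigma(t)\subset\sigma(t_0)$ for $t$ near $t_0$.

Take arcs $q,q'$ from two different supergradients at $x_0$, and put $p=e^{-\delta t}(q-q')$. Then $\dot p=-H^\top p$, and $p=O(e^{-\delta t})$ because $V$ is Lipschitz. By (11), $p(t)$ is orthogonal to $\ker B_{\sigma(t)}$ for a.e. $t$. Thus, almost everywhere,

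$$p=B^\top\mu,\qquad\dot p=A^\top\mu,$$

where $\mu(t)$ is supported on $\sigma(t)$.

Near any $t_0$, the vector $\mu(t)$ is supported on $\sigma(t_0)$, so it is a fixed linear function of $p(t)$. Hence $p$ locally solves a linear system with constant coefficients. After a change on a null set, $\mu$ is real analytic on $[0,\infty)$ and satisfies (12).

The set $\sigma=\{i:\mu_i\not\equiv0\}$ is therefore critical. Each $\mu_i$ with $i\in\sigma$ has isolated zeros, so these constraints are saturated at all times. Consequently,

$$\frac d{dt}\big(B^\top\mu^\sigma\cdot x\big)=\mu^\sigma\cdot(Ax+B\dot x)=-\mu^\sigma\cdot g_0.$$

Since $X$ is bounded, integration shows that $x_0$ satisfies (13). Finally, a concave function that is differentiable on an open set is $C^1$ there. $\square$

## 5. Concluding remarks

With five or more state variables, interior states and independent constraints do not guarantee that the value function is $C^1$ on any open set. Smoothness, strong concavity and compactness do not help. Even a partial regularity theorem must therefore impose something more, such as the asymptotic condition of [2] or the affine structure of Theorem 4.1. The asymptotic condition itself cannot be relaxed from $\mathcal E(x_0)=0$ to $\mathcal E(x_0)<\infty$.

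Our example is tuned to the discount rate, since its limiting rate of expansion across $\xi=0$ is exactly $\delta$. We do not claim that the dense kinks survive perturbations of the data. The construction also relies on smooth functions that are not analytic. We leave open whether dense kinks can occur with real-analytic constraints, or with two, three or four state variables.

## Appendix

**Proof of Lemma 3.3.** Fix a countable base $O_1,O_2,\dots$ of nonempty open subsets of the shell. Suppose that the first $k-1$ tubes have been built. If none meets $O_k$, choose a point $o_k\in O_k$.

Parametrize $\mathcal A_k$ by $D$, with $p_1=\tau(\omega)$ and $p_2$ affine in $\xi$. Parametrize $\mathcal B_k$ with $p_1=\omega$ and $p_2$ affine in $\eta$. Let $\Theta^0(p,s)$ be obtained by following $N$ for time $s$ from $\mathcal A_k$. Let $\Theta^1(p,s)$ be obtained by following $N$ for time $1-s$ from $\mathcal B_k$.

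By (8), for small $r>0$ these maps are embeddings on $|s|\le4r$ and $|1-s|\le4r$, respectively. Their images are disjoint collars in $\operatorname{int}Y\cap\{|\theta|>1/2\}$ that miss $o_k$ and the earlier tubes. After reversing $p_2$ on $\mathcal B_k$ if necessary, their Jacobians have the same sign.

The earlier tubes are disjoint tubular neighborhoods of arcs in a three-dimensional region. Removing them and the two collars leaves the shell connected. We can therefore extend $\Theta^0(0,\cdot)$ and $\Theta^1(0,\cdot)$ to one smooth embedded arc whose middle part lies in this complement. If $o_k$ was chosen, we make the arc pass through it.

Because the orientations agree, the transversal frames $(\partial_{p_1},\partial_{p_2})$ at the two ends extend to a smooth transversal frame along the arc. Thicken the arc linearly with this frame, and join the result to $\Theta^0$ and $\Theta^1$ by a partition of unity in $s$. This gives a map $\widetilde\Theta$ that equals $\Theta^0$ for $s\le3r$, equals $\Theta^1$ for $s\ge1-3r$, and has invertible differential along $p=0$.

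For small $\rho_0>0$, the map $\widetilde\Theta$ embeds $\rho_0D\times[-r,1+r]$. The part with $3r\le s\le1-3r$ then lies in the shell. It misses the earlier tubes and the sets $\Theta^0(D\times[-r,2r])$ and $\Theta^1(D\times[1-2r,1+r])$.

Choose a smooth function $\rho$ with values in $[\rho_0,1]$, equal to $\rho_0$ on $[2r,1-2r]$ and to $1$ outside $(r,1-r)$. Then $\Theta_k(p,s)=\widetilde\Theta(\rho(s)p,s)$, with $r_k=r$, is the required embedding. Every $O_k$ meets a tube, so the union of the tubes is dense in the shell. $\square$

**Proof of Lemma 4.1.** Fix $T>0$, a vector $h_T$, and a bounded measurable function $f$ with $B_{\sigma(t)}f(t)\ge0$. For $r>0$ let

$$\sigma_r(t)=\{i:g^i(x(t),\dot x(t))\le r\}.$$

By (LI), the rows of $B_{\sigma_r(t)}$ are independent for small $r$ and a.e. $t$. Let $f_r=f$ where $\sigma_r=\sigma$, and $f_r=0$ elsewhere. Solve

$$\dot h_r=-B_{\sigma_r}^+A_{\sigma_r}h_r+f_r,\qquad h_r(T)=h_T.$$

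For small $s>0$, the path $x+sh_r$ is admissible on $[0,T]$. Indeed, the constraints in $\sigma_r$ do not decrease, the others have slack greater than $r$, and (IS) keeps the state in $X$.

Apply the principle of optimality, let $s\to0$, and then let $r\to0$. Since $\sigma_r(t)=\sigma(t)$ for all small $r$ at each fixed $t$, we obtain

$$q(0)\cdot h(0)\ge\int_0^Te^{-\delta t}\big(D_1\ell\cdot h+D_2\ell\cdot\dot h\big)\,dt+e^{-\delta T}V'(x(T);h_T).$$

Here $\dot h=Hh+f$, $h(T)=h_T$, and $V'$ is the one-sided directional derivative. The equation for $q$ gives

$$\frac d{dt}\big(e^{-\delta t}q\cdot h\big)=e^{-\delta t}\big((q+D_2\ell)\cdot f-D_1\ell\cdot h-D_2\ell\cdot\dot h\big).$$

Combining the last two displays,

$$\int_0^Te^{-\delta t}(q+D_2\ell)\cdot f\,dt\le e^{-\delta T}\big(q(T)\cdot h_T-V'(x(T);h_T)\big).$$

Taking $f=0$ and $h_T$ arbitrary gives $q(T)\in\partial V(x(T))$.

Now take $h_T=0$. For each index set $\sigma$, let $f$ be one of finitely many generators of the cone $\{f:B_\sigma f\ge0\}$, multiplied by the indicator of an arbitrary measurable subset of $\{t:\sigma(t)=\sigma\}$. This gives (11). $\square$
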